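# A Square-Root Law for Null-Free False Discovery Rate Control

Claude

*Autonomous unpublished manuscript*

*Abstract:* The target-decoy procedure of He et al. controls the false discovery rate (FDR) with a single permutation per test, provided that the variables are independent and each score uses only its own variable. Its authors proposed two extensions, to dependent variables and to scores learned from all the variables. We determine how far either can go for procedures that see only target and decoy scores and must be valid for every scoring function. Consider $m\to\infty$ tests, $d=o(m)$ decoys per test and a fixed level $\alpha\le0.3$. Suppose a procedure is valid under arbitrary dependence, or for arbitrary learned scores of independent variables. Then it cannot reliably detect even perfectly separated signals unless there are asymptotically at least $\alpha^{-1}\sqrt{m/(8ed)}$ of them. The constant is attained when the samples admit enough permutations, and we find the exact limiting power below it. We also give a simple target-decoy rule that controls the FDR in finite samples in both settings and whose minimum number of discoveries is within a factor of ten of this limit. Standard procedures based on Monte Carlo $p$-values need at least $m/\{\alpha(d+1)\}$ discoveries.

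## 1. Introduction

### 1.1 Decoy-based approaches to FDR control

A case-control study often tests thousands of variables with a score whose null distribution is unknown. Permuting the samples of a variable and recomputing its score gives a *decoy* for the original, or *target*, score. With $d$ decoys per test, a Monte Carlo $p$-value is at least $1/(d+1)$. The procedure of Benjamini and Hochberg (1995), applied to $m$ such $p$-values at level $\alpha$, therefore makes either no discovery or at least $m/\{\alpha(d+1)\}$. The correction of Benjamini and Yekutieli (2001) for arbitrary dependence multiplies this number by about $\log m$.

He et al. (2018) avoid this obstacle by pooling the outcomes of the target-decoy competitions across tests. With one decoy per test, their procedure can report about $1/\alpha$ discoveries, however large $m$ is. It uses nothing but the scores. The guarantee requires independent variables, each scored separately. In their conclusion they ask whether decoy permutations can control the FDR under dependence, and they suggest that feature importance scores from machine learning could be used directly.

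### 1.2 Our results

Without further assumptions, the two extensions have exactly the same price. The number of discoveries needed is of order $\alpha^{-1}\sqrt{m/d}$.

Our main result, Theorem 3, concerns all procedures that see only scores. They may choose their permutations adaptively and may know the expected number $k$ of signals. Suppose that $k\to\infty$ and $k\sqrt{d/m}\to\kappa$. Validity in either extended setting then limits the probability of any discovery to
$$\min\{1,\alpha/\psi(\kappa)\}+o(1),$$
even on independent data with perfectly separated signals. The function $\psi$ is explicit, and equals $1/(\kappa\sqrt{8e})$ for $\kappa\ge1/\sqrt2$. The bound is attained when the number of case-control splits is much larger than $kd$. The example behind it also shows that learned scores can drive the FDR of the simplified target-decoy procedure to one, although the variables are independent.

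On the positive side, a change to the stopping rule gives finite-sample FDR control in both settings (Theorem 1). With one decoy per test it is powerful whenever many more than $\sqrt m$ top-ranked tests have small enough permutation $p$-values (Theorem 2).

Two further results complete the picture. If decoys can be allocated freely, the total number needed to find $k$ sparse, perfectly separated signals is of order $m/(\alpha^2k)$, which may be far below $m$ (Theorem 4). For randomly drawn permutations, and for procedures that must be powerful over a range of $k$, the exponent $1/2$ is already forced by independent Gaussian subjects (Theorem 5).

Section 2 presents the procedures and their guarantees, and Section 3 the lower bounds. Section 4 evaluates the formulas numerically. Section 5 discusses related works and Section 6 concludes. All proofs are in the Supplementary Materials at the end.

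## 2. The square-root approach

### 2.1 Problem formulation

The data form an $m\times n$ matrix $X$ with rows $X_1,\dots,X_m$. The first $n_1\ge1$ columns are cases and the other $n_0\ge1$ are controls. The $j$th null hypothesis states that the entries of $X_j$ are exchangeable. For a rejection set $R$, the FDR is the expectation of the number of true nulls in $R$ divided by $|R|\vee1$. The level $\alpha\in(0,1)$ is fixed.

Test $j$ has a target score $S_j=S_j(X)$, which is unchanged by permuting row $j$ within the cases or within the controls. A decoy score is the value of $S_j$ after row $j$ alone has been permuted. It depends only on the resulting *split* of the entries into cases and controls. There are $N=\binom n{n_1}$ splits, and we call the observed one *trivial*. To *draw* a decoy means to use a uniformly random permutation, independent of everything else.

A *model* consists of a law for $X$ and the scoring functions. We study two classes.

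- **Dependent variables, $\mathcal D$.** The rows have any joint law, and $S_j(X)=S(X_j)$ for a single function $S$.
- **Learned scores, $\mathcal L$.** The rows are independent, and each $S_j$ may depend on all of $X$.

The guarantee of He et al. covers $\mathcal D\cap\mathcal L$. A procedure is *valid* on a class if its FDR is at most $\alpha$ in every model of that class with the given $m,n_0,n_1$.

Let $Q_j$ be the law of a drawn decoy for test $j$ given $X$, and let $p_j=Q_j([S_j,\infty))$ be the exact permutation $p$-value. Our procedures compute neither. In both classes, every true null satisfies
$$\text{the conditional law of }S_j\text{ given }Q_j\text{ is }Q_j.\tag{2.1}$$
To see this, condition on the unordered entries of row $j$ and, in $\mathcal L$, also on the other rows. This fixes $Q_j$ and leaves row $j$ uniformly arranged. In particular $\Pr(p_j\le x)\le x$.

### 2.2 The square-root procedure

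The idea is as follows. Under any dependence, it is unlikely that some $V$ null $p$-values have a sum much smaller than $V^2/m$. A list containing $V$ true nulls should therefore lose at least on the order of $dV^2/m$ competitions. If it loses $D$, this suggests that $V$ is at most of order $\sqrt{m(D+1)/d}$.

Fix a nondecreasing, absolutely continuous function $u$ on $[0,1]$ with
$$u(0)=0,\qquad\int_0^1u'(v)^2\,dv\le1.\tag{2.2}$$

*Algorithm 1: the square-root procedure*

1. Sort the tests by decreasing target score, breaking ties by index.
2. Draw $d$ decoys for each test. Label the test $T$ if its target score strictly exceeds all of them, and $D$ otherwise.
3. Let $T_i$ and $D_i$ count the two labels among the first $i$ tests, and put
$$K=\max\Big\{i:\ \alpha\,T_i\,u\Big(\frac1{D_i+1}\Big)\ge\sqrt{2m/d}\Big\},\tag{2.3}$$
with $K=0$ if there is no such $i$.
4. Reject the tests labelled $T$ among the first $K$.

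Our default is $u(v)=\sqrt{2v}/(2-\log v)$. The substitution $y=2-\log v$ gives
$$\int_0^1u'(v)^2\,dv=2\int_2^\infty\Big(\frac1{2y}+\frac1{y^2}\Big)^2dy=\frac7{12},$$
so (2.2) holds. The inequality in (2.3) becomes
$$\frac{\sqrt{m(D_i+1)/d}\;\{2+\log(D_i+1)\}}{T_i}\le\alpha.$$
The choice $u(v)=v$ gives the familiar ratio $(D_i+1)/T_i$, multiplied by $\sqrt{2m/d}$.

### 2.3 The fixed-cutoff procedure

The next procedure serves to attain the optimal constant. For $\kappa>0$ define
$$\psi(\kappa)=\sup_{x>0,\,w>0}\ \min\Big\{1,\frac x\kappa\Big\}\frac{we^{-w}}{w+x^2},\tag{2.4}$$
and put $\psi(0)=1$. This function is continuous and strictly decreasing, with
$$\psi(\kappa)=\begin{cases}(1-w)e^{-w},\ \text{ where }w\ge0\text{ solves }w^2=\kappa^2(1-w),&\kappa\le1/\sqrt2,\\[2pt]1/(\kappa\sqrt{8e}),&\kappa\ge1/\sqrt2.\end{cases}\tag{2.5}$$

*Algorithm 2: the fixed-cutoff procedure*

1. Before seeing the data, fix a cutoff $s$ and a size $\ell\in(0,m]$. Put $\gamma=(\ell/m)^{1/4}$ and
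$$\Psi=\psi\big(\ell\sqrt{d/m}\big)\,e^{\gamma^2}(1+\gamma)+e^{-1/\gamma}.$$
2. Let $\hat A=\{j:S_j\ge s\}$, and draw $d$ decoys for every test.
3. If $|\hat A|\ge\ell$ and all $md$ decoys are below $s$, reject $\hat A$ with probability $\min\{1,\alpha/\Psi\}$. Otherwise reject nothing.

### 2.4 The subsampled procedure

A long list can be checked without drawing a decoy for each of its members.

*Algorithm 3: the subsampled procedure*

1. Fix $s$ and $\ell$, and define $\hat A$ as above. If $|\hat A|<\ell$, stop and reject nothing.
2. Independently $\lceil m/(2e\alpha^2\ell)\rceil$ times, choose a test uniformly from $\hat A$ and draw one decoy for it.
3. Reject $\hat A$ if all these decoys are below $s$. Otherwise reject nothing.

### 2.5 Control and power theorems

**Theorem 1.** *Algorithms 1, 2 and 3 are valid on both $\mathcal D$ and $\mathcal L$, for all $m,n_0,n_1$ and $d$.*

The proof uses only (2.1) and the independence of the decoys given the data. It therefore also applies to the conditional randomization test of Candès et al. (2018), with dependent covariates of known law and any importance statistic.

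**Theorem 2.** *Let $m\to\infty$, and let $k,d,q$ be nonrandom sequences with*
$$k\sqrt{d/m}\to\infty,\qquad dq\to0,\qquad q=o\Big(\frac{k}{m\log^2m}\Big).$$
*Suppose that, with probability tending to one, the average of $p_j$ over the first $k$ tests in Step 1 is at most $q$. Then the proportion of these tests rejected by Algorithm 1, with the default $u$, tends to one in probability.*

For comparison, the $k$th critical value of the Benjamini–Yekutieli procedure is about $\alpha k/(m\log m)$. Suppose that all tests share one permutation distribution, as with rank sums without ties, so that Step 1 sorts them by $p_j$. For $k\gg\sqrt m$, using one decoy in place of all $N$ splits then costs essentially one more logarithm.

## 3. Limits of score-based procedures

A procedure is *score-based* if it sees the target scores, then names finitely many pairs of a test and a permutation and sees the corresponding decoy scores. Its choices may be adaptive and randomized. It does not see $X$ or the formulas for the scores. Sampling with or without replacement, and sharing permutations between tests, are all allowed.

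We measure power on a very easy problem.

**The benchmark.** Each variable is independently a signal with probability $\rho=k/m$. All entries are independent and uniform on $(0,1)$, except that $2$ is added to the cases of each signal. The score $S^\circ$ of a row is $1$ if every case exceeds every control by more than $1$, and is $0$ otherwise.

Thus a signal scores $1$ at its trivial split, and every other score is $0$. Write $A$ for the set of signals, and $\Pr_k$ and $\mathbb E_k$ for probability and expectation in the benchmark. Procedures may depend on $k$.

### 3.1 The exact limit

**Theorem 3.** *Let $m,k\to\infty$ and $d\ge1$, with $k\sqrt{d/m}\to\kappa\in[0,\infty)$.*

*(a) Whatever the sample sizes, any score-based procedures that use at most $d$ decoys per test, and are valid on at least one of $\mathcal D$ and $\mathcal L$, satisfy*
$$\limsup\Pr\nolimits_k(R\ne\emptyset)\le\min\{1,\alpha/\psi(\kappa)\}.$$

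*(b) If $N/(kd)\to\infty$, Algorithm 2 with $s=1$ and $\ell=k-k^{2/3}$ satisfies*
$$\Pr\nolimits_k(R=A)\to\min\{1,\alpha/\psi(\kappa)\}.$$

For $\alpha\le1/(2\sqrt e)\approx0.303$, the threshold for full power is therefore
$$k^*=\frac1\alpha\sqrt{\frac m{8ed}}.\tag{3.1}$$
When $\kappa=0$, no procedure asymptotically beats reporting $A$ with probability $\alpha$.

Algorithm 1 needs neither $k$ nor a cutoff. With the default $u$, it returns exactly $A$ if no signal draws its trivial split and $|A|\ge2\alpha^{-1}\sqrt{m/d}$. This size is less than $10k^*$.

**Corollary 1.** *Fix $d\ge1$ and let $m,N\to\infty$. There are models in $\mathcal L$, with all entries of $X$ independent and uniform on $(0,1)$, in which the FDR of the simplified target-decoy procedure of He et al., with $d$ drawn decoys per test, tends to one.*

### 3.2 The total number of decoys

**Theorem 4.** *Let $k\to\infty$, $k/m\to0$ and $Bk/m\to\kappa^2\in[0,\infty)$.*

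*(a) Consider score-based procedures that use at most $B$ decoys in total and are valid on at least one of $\mathcal D$ and $\mathcal L$. For every sequence $L\to\infty$,*
$$\limsup\Pr\nolimits_k(|R|\ge L)\le\alpha/\psi(\kappa).$$

*(b) If $\kappa^2>1/(2e\alpha^2)$ and $N/B\to\infty$, Algorithm 3 with $s=1$ and $\ell=k-k^{2/3}$ eventually uses at most $B$ decoys, and $\Pr_k(R=A)\to1$.*

For $\alpha\le0.3$ and large enough $N$, the optimal number of decoys thus lies asymptotically between $m/(8e\alpha^2k)$ and four times that number.

### 3.3 Independent Gaussian subjects

The class $\mathcal D$ allows dependence between subjects as well as between variables. The next theorem shows that dependence between subjects is not what causes the square root. Its score filters on an overall mean and then compares the two group means. Each entry is a pair of measurements; coding a pair as one real number places the model in $\mathcal D$.

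**Theorem 5.** *Fix $g\in[0,1)$ and $0<a<b<(1-g)/2$. Let $m\to\infty$, $d\le m^g$, $n_0=n_1$ and $n/\log m\to\infty$. There are models with all nulls true and $S_j(X)=S(X_j)$, in which the subjects are independent Gaussian vectors, identically distributed within each group, with the following property. Every score-based procedure that uses $d$ drawn decoys per test has*
$$\mathrm{FDR}\ge\inf_{m^a\le k\le m^b}\Pr\nolimits_k(R\ne\emptyset)-o(1).$$
*The procedure here is the same for all $k$. If $b<(1-2g)/3$, scalar Gaussian entries suffice.*

## 4. Numerical illustration

Take $m=10{,}000$ and $\alpha=0.1$, as in the simulations of He et al. The table gives the smallest nonempty list that each method can report, together with the asymptotic threshold (3.1). The entries come from the formulas, not from simulation.

| Method | $d=1$ | $d=49$ |
|---|---|---|
| Benjamini–Yekutieli, Monte Carlo $p$-values | never rejects | never rejects |
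| Benjamini–Hochberg, Monte Carlo $p$-values | never rejects | 2000 |
| Algorithm 1, default $u$ | 2000 | 286 |
| Algorithm 1, $u(v)=v$ | 1415 | 203 |
| Threshold $k^*$, rounded | 214 | 31 |

The simplified target-decoy procedure can report ten discoveries, but it already fails on $\mathcal L$ at this size. Take $n_0=n_1=10$ and $d=1$, and apply Lemma 2 below with $k=20$, $\theta=1$ and $\lambda=0.9$, so that $\varepsilon=0.018$. In the benchmark the procedure rejects unless $|A|\le9$ or a signal draws its trivial split. These events have total probability below $0.006$. Hence some model in $\mathcal L$ has
$$\mathrm{FDR}\ge0.9\,\{0.982\,(1-0.002\times0.018)^{10000}-0.006\}>0.6.$$

## 5. Related works

The ratio $(D+1)/T$ is shared by the target-decoy procedure and the Selective SeqStep+ procedure of Barber and Candès (2015). Rajchert and Keich (2022) study the necessity of the $+1$. Our labels are those of the max method of Gimenez and Zou (2019) and Emery et al. (2019), although we sort by the target score and not by the winning score. Barber and Samworth (2025) bound the FDR of pooled permutation $p$-values by $1.93\alpha$ for independent variables. Lee et al. (2026) treat more general competitions, assuming for individual controls that the scores of a null test are exchangeable given those of the other tests. Neither assumption holds throughout $\mathcal D$ or $\mathcal L$.

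The closest work on learned scores is Li and Candès (2021). They combine the conditional randomization test with Selective SeqStep+ in order to use few resamples. Under arbitrary dependence they obtain an inflated FDR bound for a fixed ordering, and for their data-dependent ordering they report good empirical control. Wen, Ren and Zou (2026) use an independent resplit for each covariate to weaken the dependence between importance estimates. Algorithm 1 attains the nominal level in finite samples with a data-dependent ordering.

The closest impossibility result is due to Zhang (2026). He shows that the knockoff+ threshold can fail badly for dependent symmetric scores, and that no deterministic monotone rule based on the two tail counts repairs it over his class. Algorithm 1 is not subject to that result, because its decoys are independent given the data. Our lower bound concerns this more favourable situation and covers all score-based procedures.

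Sequential Monte Carlo methods (Besag and Clifford, 1991; Zhang, Zou and Tse, 2019) save permutations on unpromising tests, but they resolve the $p$-value of each discovery separately. Our procedures estimate only a sum over tests.

Several ingredients are borrowed. Lemma 1 adapts the leave-one-out argument of Barber, Candès and Samworth (2020). Bounding the expectation of a decreasing function of each $p$-value is the calibration device of Vovk and Wang (2021), and the case $u(v)=v$ is related to the bound of Rüschendorf (1982) on averages of $p$-values. Lemma 2 is inspired by Ebert's hat game, in which players concentrate their wrong guesses on the same configurations (see Lenstra and Seroussi, 2002). The score in Theorem 5 is a form of independent filtering (Bourgon, Gentleman and Huber, 2010).

## 6. Conclusion

Decoy permutations can control the FDR under arbitrary dependence, and with arbitrary learned scores of independent variables. In either setting, a score-based procedure needs order $\alpha^{-1}\sqrt{m/d}$ signals. For perfectly separated signals we have found the exact asymptotic constant and power.

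The lower bounds are worst-case statements. They do not show that any particular learner fails. Nor do they cover methods that inspect the raw data or fit all variables jointly with their copies, as knockoffs do.

They also disappear if each score uses its own row and the null rows are *jointly* exchangeable, a condition akin to the subset pivotality of Westfall and Young (1993). In the notation of Section S2 we then have $\mathbb E(V\mid W)=W$, so $\mathbb E(Ve^{-dW})\le1/(ed)$. Algorithm 2 is then valid without its final randomization as soon as $\ell\ge1/(e\alpha d)$.

We have not determined whether the constant in (3.1) can be attained without a prespecified cutoff, or closed the factor of four in Theorem 4.

## Supplementary Materials

### S1. Algorithm 1: validity and power

**Lemma 1.** *The rejection set of Algorithm 1 satisfies*
$$\mathbb E\Big(\sum_{j\in R}\frac{p_j}{D_K+1}\,\Big|\,X\Big)\le\frac1d.$$

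*Proof.* Condition on $X$, number the tests in sorted order, and put $D_0=0$. The labels $L_j$ are independent, with $r_j=\Pr(L_j=D)=1-(1-p_j)^d$. The probability that exactly one decoy reaches the target is $dp_j(1-p_j)^{d-1}$, so $r_j\ge dp_j(1-r_j)$.

Let $Z_j$ be the value of $1\{j\le K\}/(D_K+1)$ computed after overwriting $L_j$ by $T$. It is independent of $L_j$. Therefore
$$d\,\mathbb E\sum_{j\in R}\frac{p_j}{D_K+1}=\sum_jdp_j(1-r_j)\,\mathbb EZ_j\le\sum_jr_j\,\mathbb EZ_j=\mathbb E\sum_{j:L_j=D}Z_j.$$

It remains to show that the last sum is at most one. Let $K'$ be the largest $i$ such that $D_i\ge1$ and the counts $(T_i+1,D_i-1)$ satisfy the inequality in (2.3). Suppose that $L_j=D$ and $Z_j>0$. Overwriting $L_j$ produces exactly these counts at every $i\ge j$, and the new stopping index is at least $j$. That index must therefore be $K'$. Thus $j\le K'$ and $Z_j=1/D_{K'}$. There are at most $D_{K'}$ such indices $j$. ∎

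*Proof of Theorem 1 for Algorithm 1.* For $z\ge0$ put $G(z)=\int_0^1(u'(v)-z)_+\,dv$. This function is nonnegative and nonincreasing. By (2.2),
$$u(v)\le zv+G(z)\quad(0\le v\le1),\qquad\int_0^\infty G(z)\,dz=\frac12\int_0^1u'(v)^2\,dv\le\frac12.$$
Let $c=\alpha\sqrt{d/(2m)}$ and $\tau=\sqrt{md/2}$. For $j\in R$, (2.3) gives
$$\frac1{|R|}\le c\,u\Big(\frac1{D_K+1}\Big)\le c\Big\{\frac{\tau p_j}{D_K+1}+G(\tau p_j)\Big\}.$$
For a true null, $\mathbb EG(\tau p_j)\le\int_0^1G(\tau x)\,dx\le1/(2\tau)$. Summing over the true nulls in $R$ and applying Lemma 1, we obtain
$$\mathrm{FDR}\le c\Big(\frac\tau d+\frac m{2\tau}\Big)=\alpha.\qquad∎$$

*Proof of Theorem 2.* On the event in the hypothesis, $\mathbb E(D_k\mid X)\le dkq$. By Markov's inequality, $D_k=o_P(k)$ and $D_k\log^2m=o_P(k^2d/m)$. Hence $T_k/k\to1$ in probability, and
$$(D_k+1)\{2+\log(D_k+1)\}^2\le4+2D_k\{2+\log(m+1)\}^2=o_P(k^2d/m).$$
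So the index $k$ satisfies the inequality in (2.3) with probability tending to one. In that case $K\ge k$, and $T_k$ of the first $k$ tests are rejected. ∎

### S2. Algorithms 2 and 3: validity and power

*Proof of (2.5).* For fixed $w$, the best choice in (2.4) is $x=\min\{\kappa,\sqrt w\}$. The resulting value is at most $\sqrt w\,e^{-w}/(2\kappa)$, with equality for $w\le\kappa^2$. If $\kappa^2\ge1/2$, the maximum is at $w=1/2$ and equals $1/(\kappa\sqrt{8e})$.

Otherwise the value increases on $(0,\kappa^2]$, so we may take $x=\kappa$. The function $we^{-w}/(w+\kappa^2)$ is maximal where $w^2=\kappa^2(1-w)$, and there it equals $(1-w)e^{-w}$. ∎

In the next two proofs all sums run over the true nulls. Put
$$h_j=1\{S_j\ge s\},\qquad\varepsilon_j=Q_j([s,\infty)),\qquad V=\sum h_j,\qquad W=\sum\varepsilon_j.$$
By (2.1), $\mathbb E(h_j\mid\varepsilon_j)=\varepsilon_j$.

*Proof of Theorem 1 for Algorithm 2.* Let $U=\min\{V,\ell\}$. If $\hat A$ is rejected, the false discovery proportion is at most $U/\ell$. Given $X$, all decoys are below $s$ with probability at most $e^{-dW}$. It therefore suffices to prove that $\mathbb E\{(U/\ell)e^{-dW}\}\le\Psi$.

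Put $\kappa=\ell\sqrt{d/m}$, $\delta=1/(d\sqrt{m\ell})$ and
$$Y=\frac1m\sum\frac{h_j}{\varepsilon_j+\delta}.$$
Suppose that $V\ge1$. The Cauchy–Schwarz inequality gives $V^2\le mY(W+\delta V)$. Since $v^2/(W+\delta v)$ increases in $v$, also $U^2\le mY(W+\delta U)$.

Apply (2.4) with $x=U\sqrt{d/m}$ and $w=d(W+\delta U)$. These satisfy $x/\kappa=U/\ell$, $x^2/w\le Y$ and $w\le dW+\gamma^2$. Hence
$$\frac U\ell e^{-dW}\le e^{\gamma^2}\psi(\kappa)(1+Y).\tag{S.1}$$
This also holds when $V=0$.

Let $\mathcal E=\{dW\le1/\gamma\}$. The quantity $m^{-1}\sum\varepsilon_j/(\varepsilon_j+\delta)$ has the same expectation as $Y$. It is always at most one, and on $\mathcal E$ it is at most $W/(m\delta)\le\gamma$. So $\mathbb EY\le\Pr(\mathcal E^c)+\gamma$. Using (S.1) on $\mathcal E$ and the bound $e^{-1/\gamma}$ on its complement, we get
$$\mathbb E\Big(\frac U\ell e^{-dW}\Big)\le e^{\gamma^2}\psi(\kappa)\{\Pr(\mathcal E)+\mathbb EY\}+e^{-1/\gamma}\le\Psi.\qquad∎$$

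*Proof of Theorem 1 for Algorithm 3.* Let $B_0=\lceil m/(2e\alpha^2\ell)\rceil$. Put $W_1=\sum h_j\varepsilon_j$ and $Y_1=\sum h_j/\varepsilon_j$, with $0/0=0$. Then $\mathbb EY_1\le m$ and $V^2\le W_1Y_1$. Given $X$ with $|\hat A|\ge\ell$, the expected false discovery proportion is at most
$$\frac V{|\hat A|}e^{-B_0W_1/|\hat A|}\le\sqrt{\frac{Y_1}\ell}\ \sup_{v\ge0}\sqrt v\,e^{-B_0v}=\sqrt{\frac{Y_1}{2e\ell B_0}}.$$
By Jensen's inequality, $\mathrm{FDR}\le\sqrt{m/(2e\ell B_0)}\le\alpha$. ∎

*Proof of Theorems 3(b) and 4(b).* In the benchmark $\hat A=A$, and Chebyshev's inequality gives $\Pr_k(|A|\ge\ell)\to1$. A decoy equals $1$ only if a signal draws its trivial split.

For Algorithm 2 this has probability at most $kd/N\to0$. Moreover $\gamma\to0$, so $\Psi\to\psi(\kappa)$.

For Algorithm 3, $B_0k/m\to1/(2e\alpha^2)<\kappa^2$, so eventually $B_0\le B$. A trivial split then has probability at most $B/N\to0$. ∎

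### S3. The lower-bound construction

For a set $C$ of tests, let $B_C$ be the number of decoys that the procedure requests for its members.

**Lemma 2.** *Let $\lambda\in(0,1)$, $\theta\in(0,1]$ and $\rho=k/m\in(0,1)$. Put*
$$\nu=\frac{\theta\rho}{1-(1-\theta)\rho},\qquad\eta=\frac\nu{1-\lambda},\qquad\varepsilon=\lambda\eta,$$
*and assume that $\eta\le1$. For every score-based procedure, each of $\mathcal L$ and $\mathcal D$ contains a model in which*
$$\mathrm{FDR}\ge\lambda\theta\,\mathbb E_k\Big[1\{R\ne\emptyset\}(1-\varepsilon)^{\theta B_A+B_R/|R|}\Big].\tag{S.2}$$
*If $\theta=1$, the model in $\mathcal L$ has independent uniform entries.*

*Proof.* We choose a model at random and bound its average FDR.

*Step 1: a random model in $\mathcal L$.* Put each test in a set $F$ of false nulls independently with probability $(1-\theta)\rho$. Generate $X$ as in the benchmark, with signal set $F$. For a row $x$ with distinct entries, let $I(x)$ be the set of ranks of its cases. On rows with ties, which have probability zero, let $I$ be constant. Different splits of a row with distinct entries give different rank sets.

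For each $j$ and each $n_1$-subset $I$ of $\{1,\dots,n\}$, independently choose $\Delta_j(I)\in\mathbb R/\mathbb Z$. It is zero with probability $1-\eta$ and uniform with probability $\eta$. Choose also an independent uniform $\omega\in\mathbb R/\mathbb Z$. Define
$$\sigma=\omega+\sum_{j\notin F}\Delta_j(I(X_j)),\qquad\sigma_j=\sigma-\Delta_j(I(X_j))\quad(j\notin F).$$
Note that $\sigma_j$ does not depend on row $j$. With $J=[0,\lambda)$, set
$$S_j(X)=\begin{cases}1\{\sigma\in J,\ \sigma_j\notin J\},&j\notin F,\\S^\circ(X_j),&j\in F.\end{cases}$$
The first line is a leave-one-out importance: it records whether dropping variable $j$ destroys the event $\sigma\in J$. Each fixed $(F,\Delta,\omega)$ gives a model in $\mathcal L$ whose false nulls are exactly $F$.

*Step 2: the law of the scores.* Now treat $(F,\Delta,\omega)$ as random. Because of $\omega$, the variable $\sigma$ is uniform and independent of $(F,\Delta,X)$. It lies in $J$ with probability $\lambda$. Condition on any such value of $\sigma$.

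The true nulls have target score $1$ independently, each with probability $\eta(1-\lambda)=\nu$. Let $A$ be the set of all tests with target score $1$. Each test lies in $A$ independently with probability
$$(1-\theta)\rho+\{1-(1-\theta)\rho\}\nu=\rho,$$
exactly as in the benchmark. Given $A$, its members are true nulls independently with probability $\theta$, and all other tests are true nulls.

A test outside $A$ has $\sigma_j\in J$, so all its decoys are $0$. A false null has decoy $0$ at every nontrivial split. A true null in $A$ has $\sigma_j\notin J$. Its decoy at a nontrivial split with rank set $I$ is $1\{\sigma_j+\Delta_j(I)\in J\}$, which involves an increment not used by any target score. Given $A$ and $F$, these decoys are therefore independent over tests and distinct splits, and each equals $1$ with probability $\eta\lambda=\varepsilon$.

*Step 3: comparison with the benchmark.* Fix $A$ and the internal randomness of the procedure. Its run in the benchmark is then determined. Say it requests $d_i$ decoys for test $i$ and returns $R\ne\emptyset$.

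Let $\mathcal Z$ be the event that, in the random model, all the nontrivial splits requested in this run score $0$. On $\mathcal Z$ the procedure receives the same answers as in the benchmark, and so returns the same $R$. By the weighted arithmetic–geometric mean inequality,
$$1-\theta+\theta(1-\varepsilon)^{d_i}\ge(1-\varepsilon)^{\theta d_i}.$$
Thus, for $j\in R\cap A$,
$$\Pr(j\notin F,\ \mathcal Z)\ge\theta(1-\varepsilon)^{d_j}\prod_{i\in A\setminus\{j\}}\{1-\theta+\theta(1-\varepsilon)^{d_i}\}\ge\theta(1-\varepsilon)^{\theta B_A+d_j}.$$
The final bound also holds for $j\in R\setminus A$, which is certainly a true null.

Average over $j\in R$ and use the convexity of $v\mapsto(1-\varepsilon)^v$. The conditional expected false discovery proportion is at least $\theta(1-\varepsilon)^{\theta B_A+B_R/|R|}$. Averaging over $A$, the internal randomness and $\sigma$ proves (S.2) for the average FDR. Hence it holds for some fixed $(F,\Delta,\omega)$.

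*Step 4: transfer to $\mathcal D$.* Fix that model. For each $j$, consider the family of rank sets $I$ such that $S_j=1$ when row $j$ is arranged with its cases at ranks $I$. Number the finitely many possible families $0,1,2,\dots$, and let $z_j$ be the number of this one. It is unchanged by permuting row $j$.

Form $X_j'$ by adding $3z_j$ to every entry of $X_j$. The entries of $X$ lie in $(0,3)$, so $z_j=\lfloor\min X_j'/3\rfloor$. Define $S(x)=1$ if $I(x)$ belongs to the family numbered $\lfloor\min x/3\rfloor$, and $S(x)=0$ otherwise. Applied to the rows of $X'$, this single function reproduces all the target and decoy scores.

For $j\notin F$, permuting row $j$ preserves both the law of $X$ and the value of $z_j$, so $X_j'$ is exchangeable. For $j\in F$, the cases of $X_j'$ always exceed its controls, so it is not. We have obtained a model in $\mathcal D$ with the same FDR. ∎

*Proof of Theorem 3(a).* Here $\rho\to0$, so Lemma 2 applies eventually for any fixed $\lambda$ and $\theta$. The exponent in (S.2) is at most $\theta d|A|+d=\theta dk\{1+o_P(1)\}$.

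Suppose that $\kappa>0$. Fix $x\in(0,\kappa]$ and $w>0$, and take
$$\theta=\frac x\kappa,\qquad\lambda=\frac w{w+x^2}.$$
Then $\varepsilon\sim\theta\rho w/x^2$. Since $\rho dk\to\kappa^2$, we have $\varepsilon\theta dk\to w$. Validity and (S.2) give
$$\alpha\ge\frac x\kappa\,\frac{we^{-w}}{w+x^2}\,\limsup\Pr\nolimits_k(R\ne\emptyset).$$
Take the supremum over $x$ and $w$. Values $x>\kappa$ do not increase (2.4), so this supremum is $\psi(\kappa)$.

If $\kappa=0$, take $\theta=1$ and any fixed $\lambda$. Then $\varepsilon dk\to0$, and (S.2) gives
$$\mathrm{FDR}\ge\lambda\Pr\nolimits_k(R\ne\emptyset)-o(1).\tag{S.3}$$
Finally let $\lambda\uparrow1$. ∎

*Proof of Theorem 4(a).* On $\{|R|\ge L\}$, the exponent in (S.2) is at most $B(\theta+1/L)\sim\theta B$. Since $\rho B\to\kappa^2$, the preceding proof applies with $B$ in place of $dk$. ∎

*Proof of Corollary 1.* Choose $k\to\infty$ with $k=o(\sqrt m)$ and $k=o(N)$. In the benchmark, with probability tending to one, $|A|\ge1/\alpha$ and every signal beats all its decoys. The simplified procedure then gives every signal the label $T$ and final score $1$, and gives all other tests final score $0$. Its ratio at position $|A|$ is $1/|A|\le\alpha$, so it rejects. Apply (S.3), and let $\lambda\uparrow1$ sufficiently slowly. ∎

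### S4. Proof of Theorem 5

Let $\beta=1-(a+b)/2$, so that $2\beta>1+g$. Choose $\delta,c\in(0,1)$ so small that, with $\bar\delta=\sqrt{1-\delta^2}$,
$$\beta\Big\{\delta^2+\frac{2\bar\delta^2(1-c)^2}{1+c}\Big\}>1+g.\tag{S.4}$$

*The model.* Let $\chi_i$ be $1$ for cases and $-1$ for controls. Let all $\xi_{ji}$ and $\zeta_i$ be independent standard normal variables. The entry for variable $j$ and subject $i$ is the pair
$$x_{ji}=\chi_i(\bar\delta\xi_{ji}-\delta\zeta_i),\qquad y_{ji}=\delta\xi_{ji}+\bar\delta\zeta_i.$$
The subjects are independent and identically distributed within each group. Each row consists of independent standard bivariate normal pairs, so all nulls are true. Put $z=\sqrt{2\beta\log m}$ and
$$M_j=n^{-1/2}\sum_iy_{ji},\qquad C_j=n^{-1/2}\sum_i\chi_ix_{ji},\qquad S_j=1\{M_j\ge\delta z,\ C_j\ge(1-c)\bar\delta z\}.$$

*The targets.* Write $\bar\xi_j=n^{-1/2}\sum_i\xi_{ji}$ and $\bar\zeta=n^{-1/2}\sum_i\zeta_i$. Then
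$$M_j=\delta\bar\xi_j+\bar\delta\bar\zeta,\qquad C_j=(\bar\delta M_j-\bar\zeta)/\delta.\tag{S.5}$$
The event $\mathcal E=\{|\bar\zeta|\le\sqrt z\}$ has probability tending to one. On it, for large $m$, the first condition in $S_j$ implies the second. Given such a value of $\bar\zeta$, the target scores are therefore independent, with success probability
$$\Pr\big(\bar\xi_j\ge z-\bar\delta\bar\zeta/\delta\mid\bar\zeta\big)=m^{-\beta+o(1)}$$
uniformly on $\mathcal E$. So they have the law of the benchmark targets for some $k(\bar\zeta)\in[m^a,m^b]$.

*The decoys.* Permuting a row leaves $M_j$ unchanged. On $\mathcal E$, a test with target score $0$ has $M_j<\delta z$, so all its decoys are $0$.

For the other tests we use an unconditional bound. A random permutation replaces $\chi$ by a random balanced sign vector $\chi'$, and $C_j$ by $C_j'$. Put $r=n^{-1}\sum_i\chi_i\chi_i'$. The proportion of cases that remain cases is $(1+r)/2$. By Hoeffding (1963), the mean of $h$ draws without replacement from a population in $[0,1]$ exceeds its expectation by $v$ with probability at most $e^{-2hv^2}$. Hence $\Pr(r>c)\le e^{-nc^2/4}$.

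Given the permutation, $C_j+C_j'$ is $N(0,2+2r)$ and is independent of $M_j\sim N(0,1)$. The probability that some test has both target score $1$ and a decoy score $1$ is thus at most
$$md\Big[\exp\Big\{-\frac{\delta^2z^2}2-\frac{(1-c)^2\bar\delta^2z^2}{1+c}\Big\}+e^{-nc^2/4}\Big].$$
This tends to zero by (S.4) and because $n/\log m\to\infty$.

*The coupling.* Given $\bar\zeta$ on $\mathcal E$, run the procedure in the benchmark with $k=k(\bar\zeta)$, using the same target scores, permutations and internal randomness. All its decoys are $0$ except with probability at most $md/N$, which tends to zero because $N\ge2^{n/2}$. The two runs therefore agree with probability $1-o(1)$. In the Gaussian model the FDR equals the probability of any rejection, and the stated bound follows.

*Scalar entries.* Take $x_{ji}=y_{ji}=\xi_{ji}$ for cases and $x_{ji}=y_{ji}=\zeta_i$ for controls. Let $\bar\xi_j$ and $\bar\zeta$ be the standardized sums over the cases and over the controls, respectively. Then (S.5) holds with $\delta^2=1/2$. Each row is standard normal, and $M_j$ is independent of $C_j+C_j'$ because $\chi+\chi'$ sums to zero. If $b<(1-2g)/3$, then $3\beta/2>1+g$, so (S.4) holds for small $c$. The rest of the proof is unchanged. ∎
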